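# On the sequential calibration of predictive matching priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sweeting [*IMS Collections* **3** (2008) 46–59] gave a formula that any uniformly predictive matching prior (UPMP) must satisfy. Such priors seldom exist, but the formula makes sense in any regular model. We ask what it optimises. Suppose that a Bayesian predicts each observation after the $n$th from those before it. We obtain the leading term, in total variation, of the frequentist law of the whole infinite sequence of predictive tail probabilities. Its distance from the law of independent uniforms is $\tau/\sqrt{2\pi n}+O(n^{-1+\delta})$ for every $\delta>0$, where $\tau$ is determined by the one-step coverage error alone. Thus a prior is a UPMP if and only if it matches the probabilities of all events concerning this sequence to $O(n^{-1+\delta})$. Whether or not a UPMP exists, Sweeting's formula is the condition for $\tau$ to be least. In particular, Jeffreys' prior is uniformly best for a scalar parameter. With several parameters there need be no uniformly best prior, but a data-dependent local prior attains the minimum everywhere.

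## Contents

1. Introduction
2. Review of uniform predictive matching
3. Sequential calibration: the leading error
4. Sequential calibration: optimal priors
5. Discussion

Appendix: Proofs of Theorems 3.1 and 4.2

## 1. Introduction

A Bayesian prediction limit based on $n$ observations has a frequentist coverage error of order $n^{-1}$. The coefficient of this error was found in [5], and a prior that makes it vanish at every level is called a *uniformly predictive matching prior* (UPMP). In suitable transformation models the right Haar prior matches exactly [12]. For general models, Sweeting [13] proved that there is at most one UPMP for quantile matching and gave a formula for its logarithmic derivatives. For a scalar parameter the formula gives Jeffreys' prior, as in [5].

This formula can define a prior in a model that has no UPMP. Sweeting observed that the coverage error of that prior satisfies certain orthogonality relations, and left their meaning open. He also suggested a data-dependent version for use when the formula cannot be integrated. Is there a frequentist sense in which these priors are best?

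We answer this question by considering repeated prediction. At each stage the forecaster updates the posterior and records the predictive probability of exceeding the value that is next observed. We call these numbers the *residuals*. Under the forecaster's own distribution they are independent and uniform [10], which is the basis of prequential model checking [6]. We measure miscalibration at a parameter value $\theta$ by the largest difference between the frequentist and Bayesian probabilities of any event determined by the residuals after time $n$.

Earlier frequentist results of this general kind have a different scope. Limit laws for particular prequential test statistics are given in [11], and the martingale transform of [8] gives weak convergence of an empirical process. Exactly uniform residuals are obtained in [9] by conditioning on a sufficient statistic. The merging theorem of [3] concerns total variation, but it does not apply here, because the law of the future observations under $\theta$ is singular with respect to their predictive law. Nor can one add up the errors in [5], since they concern only marginal laws and are not in general summable.

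Nevertheless, we show in Section 3 that the one-step error determines the joint law of all the residuals to first order. It follows that uniform matching for one observation is equivalent to an improved order of matching for the entire future. In Section 4 we show that Sweeting's orthogonality relations are the normal equations for minimising the resulting total variation distance, and that a bounded version of his local prior attains the minimum at every parameter value. Section 2 fixes notation and Section 5 contains some discussion. The main work is in the Appendix.

## 2. Review of uniform predictive matching

Let $X_1,X_2,\ldots$ be independent copies of $X$, which has density $f(x;\theta)$ and distribution function $F(x;\theta)$, with $\theta$ in an open set $\Omega\subset\Re^p$. We take $f>0$ on the real line. A common interval of support can be reduced to this case by an increasing transformation, which leaves the residuals unchanged.

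Write $l=\log f$, $\partial_r=\partial/\partial\theta_r$, $l_r=\partial_r l$ and $F_r=\partial_rF$, and let $\nabla$ be the gradient in the parameter. The Fisher information is $g=(g_{rs})$, with inverse $(g^{rs})$. Repeated coordinate indices are summed. For a prior $\pi$, possibly improper, put $\lambda=\log\pi$, and let $\lambda^J=\frac12\log|g|$ correspond to Jeffreys' prior.

Let $q(\theta,\alpha)$ be the upper $\alpha$ quantile of $f(\cdot;\theta)$. Define

$$w_r=-F_r/f,\qquad \mathcal D_r=\partial_r+w_r\,\partial_x .$$

Since $\partial_rq=w_r(q;\theta)$, the operator $\mathcal D_r$ is differentiation at a fixed quantile level.

The residual $U_k$ is the probability assigned to $(X_k,\infty)$ by the posterior predictive distribution based on $X_1,\ldots,X_{k-1}$. Thus $U_k<\alpha$ means that $X_k$ exceeds its level-$\alpha$ prediction limit. The expansion in [5] is

$$(2.1)\qquad P_\theta(U_{n+1}<\alpha)=\alpha-\frac{\epsilon(\theta,\alpha)}n+o(n^{-1}),\qquad \epsilon=\frac{\partial_r(\pi g^{rs}\mu_s)}{\pi},$$

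where $\mu_s(\theta,\alpha)=\int_0^\alpha l_s(q(\theta,u);\theta)\,du$. A prior is *level-$\alpha$ matching* if $\epsilon(\cdot,\alpha)=0$, and is a UPMP if this holds for all $\alpha$. Theorem 3.2 of [13] states that a UPMP must satisfy

$$(2.2)\qquad \partial_r\lambda=\partial_r\lambda^J+h_r,\qquad h_r=g^{sj}\int(F_sl_r-F_rl_s)\,\partial_xl_j\,dx .$$

We impose the following conditions at the true value $\theta$, writing $t$ for a general parameter value.

**(C1)** The function $l(x;t)$ is jointly measurable and continuously differentiable in $x$, and $g(\theta)$ is non-singular. For some closed ball $B_0\subset\Omega$ centred at $\theta$, $F$ is smooth on $\Re\times B_0$ and $\sup_{t\in B_0}E_tM(X)^m<\infty$ for all $m$. Here $M(x)-1$ is the maximum, over $|y-x|\le1$ and $t\in B_0$, of the absolute values of the partial derivatives in $(y,t)$ of $l$ of orders $0$ to $4$ and of the $w_r$ of orders $0$ to $2$.

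**(C2)** The prior is positive and twice continuously differentiable near $\theta$. The posterior is almost surely proper for all large sample sizes.

**(C3)** Put $W_k(t)=1+\max_{i\le k+1}\sup_{|y-X_i|\le1}|\partial_yl(y;t)|$. For each ball $B$ centred at $\theta$ there is a constant $K$ such that, with $P_\theta$-probability $1-O(k^{-2})$,

$$\int_{\Omega\setminus B}W_k(t)\prod_{i\le k}\frac{f(X_i;t)}{f(X_i;\theta)}\,\pi(t)\,dt\le Ke^{-\sqrt k}.$$

Condition (C1) gives the usual identities $E_t\nabla l=0$ and $E_t\nabla^2l=-g$. Writing expectations as integrals over the quantile level and using uniform integrability, it also gives

$$(2.3)\qquad \partial_rE_t\phi(X;t)=E_t\,\mathcal D_r\phi(X;t)$$

for smooth $\phi$ such that $\phi$ and $\mathcal D_r\phi$ are bounded by a multiple of a power of $M$.

Condition (C3) is easily checked in a regular exponential family satisfying (C1). Let $t$ be the natural parameter and $\mathrm{KL}(t)$ the Kullback–Leibler divergence from $\theta$ to $t$. By convexity, $\mathrm{KL}(t)/|t-\theta|$ is bounded away from zero outside $B$. So, apart from an event of exponentially small probability, the likelihood ratio there is at most $e^{-k\mathrm{KL}(t)/2}$. Also $W_k(t)\le K(1+|t|)\max_{i\le k+1}M(X_i)$. Hence (C3) holds whenever $\int e^{-m\mathrm{KL}(t)}\pi(t)\,dt<\infty$ for some $m$. This covers the examples below.

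## 3. Sequential calibration: the leading error

For $0<u<1$ define

$$(3.1)\qquad V^r(\theta,u)=g^{rs}(\theta)\,l_s(q(\theta,u);\theta),\qquad e(\theta,u)=\partial_rV^r+V^r\partial_r\lambda .$$

Then $\epsilon(\theta,\alpha)=\int_0^\alpha e(\theta,u)\,du$. By (2.3), $e(\theta,\cdot)$ integrates to zero, and by (C1) it has moments of all orders. Let $\Lambda$ be the law of a sequence $(u_k)_{k>n}$ of independent uniform variables.

**Theorem 3.1.** *Assume (C1)–(C3). For every $\delta>0$, uniformly over Borel sets $E\subset(0,1)^\infty$,*

$$(3.2)\qquad P_\theta\{(U_k)_{k>n}\in E\}=\int_E\Big\{1-\sum_{k>n}\frac{e(\theta,u_k)}k\Big\}\,d\Lambda+O(n^{-1+\delta}).$$

The proof is in the Appendix and does not use (2.1). Its idea is as follows. When the residuals are held fixed, the maximum likelihood estimate moves approximately by

$$\hat\theta_{k+1}=\hat\theta_k+k^{-1}V(\hat\theta_k,u_{k+1}).$$

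This is the recursion used for parametric martingale posteriors; see [7] and the references there. We regard it as a map of the starting point. One step multiplies prior volume by about $1+e/k$, and the density of the residuals under $\theta$ turns out to be approximately the reciprocal of the total change in volume. The UPMP equation says that every vector field $V(\cdot,u)$ preserves the prior.

Now define

$$\Delta_n(\theta)=\sup_E\big|P_\theta\{(U_k)_{k>n}\in E\}-\Lambda(E)\big|,\qquad \tau^2(\theta)=\int_0^1\Big(\frac{\partial\epsilon}{\partial\alpha}\Big)^2d\alpha .$$

Let $\Delta_{n,\alpha}(\theta)$ be the same supremum over events that depend only on which of the level-$\alpha$ limits are exceeded.

**Theorem 3.2.** *Assume (C1)–(C3) at each $\theta$. For every $\delta>0$,*

$$(3.3)\qquad \Delta_n(\theta)=\frac{\tau(\theta)}{\sqrt{2\pi n}}+O(n^{-1+\delta}),\qquad \Delta_{n,\alpha}(\theta)=\frac{|\epsilon(\theta,\alpha)|}{\sqrt{2\pi n\,\alpha(1-\alpha)}}+O(n^{-1+\delta}).$$

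*Consequently the following are equivalent:*

*(a) the prior is a UPMP;*

*(b) $\Delta_n(\theta)=o(n^{-1/2})$ for every $\theta$;*

*(c) $\Delta_n(\theta)=O(n^{-1+\delta})$ for every $\theta$ and every $\delta>0$.*

*The same equivalence holds for level-$\alpha$ matching and $\Delta_{n,\alpha}$.*

*Proof.* Let $S_n$ be the series in (3.2). It has mean zero under $\Lambda$, so $\Delta_n=\frac12\int|S_n|\,d\Lambda+O(n^{-1+\delta})$. Its variance is $\tau^2/n+O(n^{-2})$.

For a sum of independent centred variables with total variance one, the Wasserstein distance to $N(0,1)$ is at most three times the sum of the third absolute moments [4]. When $\tau>0$ this bound is $O(n^{-1/2})$ for the standardised $S_n$. Hence $\int|S_n|\,d\Lambda=\tau\sqrt{2/(\pi n)}+O(n^{-1})$, which is also trivially true when $\tau=0$.

For $\Delta_{n,\alpha}$ we replace $e$ by its conditional expectation given the indicator of $u<\alpha$. This takes the values $\epsilon/\alpha$ and $-\epsilon/(1-\alpha)$, and has variance $\epsilon^2/\{\alpha(1-\alpha)\}$. Finally, $\tau(\theta)=0$ if and only if $\epsilon(\theta,\cdot)=0$. □

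For instance, under a UPMP any monitoring scheme based on the residuals after time $n$ has its nominal run length distribution to $O(n^{-1+\delta})$, uniformly over schemes and without a limit on the horizon.

**Example 1.** For the $N(\theta,1)$ model with prior $e^{c\theta}$, the normal scores $\Phi^{-1}(1-U_k)$ are independent, with unit variance and means $-c/\sqrt{k(k-1)}$. The density of the residuals is therefore $\exp(S-c^2/2n)$, where $S$ is $N(0,c^2/n)$ under $\Lambda$. This agrees with (3.3), since $\tau=|c|$. For $c\ne0$ the quadratic term $(S^2-c^2/n)/2$ shows that the remainder in (3.2) cannot in general be $o(n^{-1})$.

For the $N(\mu,\sigma^2)$ model with prior $\sigma^{-b}$ we find $e=(1-b)(z^2-1)/2$, where $z=\Phi^{-1}(1-u)$. Thus $\tau=0$ for the right Haar prior, $b=1$, while $\Delta_n\sim(4\pi n)^{-1/2}$ for Jeffreys' prior, $b=2$.

## 4. Sequential calibration: optimal priors

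Theorem 3.2 singles out $\tau$ among the many possible summaries of the function $\epsilon(\theta,\cdot)$. We now minimise it. Let $\tau_0^2(\theta)$ be the residual variance in the linear regression of $g^{rs}\mathcal D_rl_s$ on the scores $l_1,\ldots,l_p$ under $\theta$. This depends only on the model.

**Theorem 4.1.** *Under (C1) and (C2),*

$$(4.1)\qquad \tau^2=\tau_0^2+g^{rs}(\partial_r\lambda-\partial_r\lambda^J-h_r)(\partial_s\lambda-\partial_s\lambda^J-h_s).$$

*Hence, among priors satisfying (C2) and (C3), a prior minimises $\lim\sqrt n\,\Delta_n(\theta)$ at every $\theta$ if and only if it satisfies (2.2). For $p=1$ and $\Omega$ an interval, this means that it is Jeffreys' prior.*

*Proof.* The inner products needed here are those used in [13] to derive (2.2). In $L^2(0,1)$ the functions $m_r(u)=l_r(q(\theta,u);\theta)$ have Gram matrix $g$, and

$$e=g^{sj}m_j\,\partial_s\lambda+\partial_s(g^{sj}m_j).$$

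The component of $e$ orthogonal to the $m_r$ is that of $g^{sj}\partial_sm_j$, and has norm $\tau_0$. Differentiating $\langle g^{sj}m_j,m_r\rangle=\delta^s_r$ gives

$$(4.2)\qquad \langle e,m_r\rangle=\partial_r\lambda-\kappa_r,\qquad \kappa_r=g^{sj}E_\theta(l_j\,\mathcal D_sl_r).$$

By (2.3), $\partial_r\lambda^J=g^{sj}E_\theta(l_j\mathcal D_rl_s)$. Therefore

$$\kappa_r-\partial_r\lambda^J=g^{sj}\int l_j\,\partial_x(F_rl_s-F_sl_r)\,dx=h_r .$$

There is no boundary term, because $l_j(F_rl_s-F_sl_r)$ and its derivative are integrable. Pythagoras' theorem now gives (4.1).

At any one point the value $\tau_0$ is attainable, since we may multiply a prior by a smooth factor, bounded away from zero and infinity, with any prescribed logarithmic gradient there. The remaining assertions follow from (3.3) and the fact that $h_1=0$ when $p=1$. □

**Example 2.** In the $N(\theta,\theta)$ model the score has coordinates $(\theta^{-1/2},\,2^{-1/2}\theta^{-1})$ in the orthonormal pair $z$, $(z^2-1)/\sqrt2$. Under Jeffreys' prior $e=g^{-1/2}\partial_1(g^{-1/2}m_1)$, so $\tau_0$ is the rate of rotation of this vector per unit Fisher length. This gives

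$$\tau_0^2=\frac{\theta}{(1+2\theta)^3}\le\frac2{27}.$$

There is no UPMP, as is known from [5]. Jeffreys' prior is nevertheless best at every $\theta$, and the leading term of its $\Delta_n$ never exceeds $0.11/\sqrt n$.

When $h$ is not a gradient, no prior is best everywhere. Indeed, (4.1) and the Cauchy–Schwarz inequality show that, for every smooth prior and every closed curve $\mathcal C$,

$$(4.3)\qquad \max_{\mathcal C}\,(\tau^2-\tau_0^2)^{1/2}\ge\frac{|\oint_{\mathcal C}h_r\,d\theta_r|}{\text{Fisher length of }\mathcal C}.$$

A data-dependent prior avoids this obstruction. Start from a positive prior $\pi$ with two continuous derivatives and put $c_r=\partial_r\lambda^J+h_r-\partial_r\lambda$. To predict $X_{k+1}$, use the *local prior*

$$(4.4)\qquad \pi(t)\exp\{\chi(t,\hat\theta_k)\},\qquad \chi(t,a)=\sum_rc_r(a)\tanh(t_r-a_r),$$

where $\hat\theta_k$ is the maximum likelihood estimate, defined arbitrarily if it does not exist. With Jeffreys' prior for $\pi$ and the identity in place of $\tanh$, this is the proposal in Section 5 of [13]. We use a bounded tilt so that the posterior remains proper.

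**Theorem 4.2.** *Assume (C1)–(C3) for $\pi$, and suppose that $\hat\theta_k$ lies in any given ball about $\theta$ with probability $1-O(k^{-2})$. Then the residuals obtained from (4.4) satisfy*

$$\Delta_n(\theta)=\frac{\tau_0(\theta)}{\sqrt{2\pi n}}+O(n^{-1+\delta})\quad\text{for every }\delta>0.$$

The proof is in the Appendix. To first order, this one procedure is calibrated at least as well as every fixed prior at every parameter value.

**Example 3.** Consider the gamma model with mean $e^{\theta_1}$ and shape $\theta_2=a$. Let $x$ be the logarithm of the observation and put $y=x-\theta_1$. With $\psi$ the digamma function,

$$l_1=a(e^y-1),\qquad l_2=y-e^y+\log a+1-\psi(a),\qquad g=\mathrm{diag}(a,\ \psi'(a)-a^{-1}).$$

The density is log-concave, so the ratios of tail integrals to $f$ that occur in $w_2$ and its derivatives are bounded by polynomials in $|x|+e^x$. Thus (C1) holds.

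Since $\mathcal D_1$ annihilates functions of $(y,a)$, equation (4.2) gives

$$\kappa_2=\tfrac12\partial_2\log g_{22},\qquad \kappa_1=a\,E(w_2l_2e^y)/g_{22}.$$

For a fixed function $\phi$ of $y$ we have $E(w_2\phi')=\partial_2E\phi$. We apply this to a primitive of $l_2e^y$, using $Ee^y=1$, $E(ye^y)=\psi(a+1)-\log a$ and $Ee^{2y}=1+a^{-1}$. The result is $E(w_2l_2e^y)=g_{22}-1/(2a^2)$, so that

$$\kappa_1=\beta(a)=a-\frac1{2\{a\psi'(a)-1\}} .$$

Here $\beta(a)\sim a/2$ as $a\to0$ and $\beta(a)\to1/3$ as $a\to\infty$. Hence $\kappa$ is not a gradient, and there is no uniformly best prior.

The reference prior [2] is proportional to $g_{22}^{1/2}$ in these coordinates. Its excess $\tau^2-\tau_0^2$ is $\beta(a)^2/a$. Apply (4.3) to rectangles with long sides at $a$ and $a'$, let their length tend to infinity, and then let $a'\to0$. This shows that every prior has maximum excess at least $\sup_a\beta(a)^2/a$. The reference prior is therefore minimax for the excess.

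The local prior removes the excess by multiplying the reference prior, near the estimate, by the mean raised to the power $\beta(\hat a)$. For large $a$ it is locally uniform in the cube root of the mean, in agreement with the Wilson–Hilferty normalising transformation [14].

## 5. Discussion

The equation for a UPMP was derived to control one prediction. We have seen that it controls the whole sequence of predictions, and that the $L^2$ norm of $\partial\epsilon/\partial\alpha$ measures how far a prior falls short. Formula (2.2) is therefore useful even though UPMPs are scarce: it removes exactly that part of the miscalibration that a prior can influence.

The lower bound $\tau_0$ applies to fixed priors and to local priors of the form (4.4). We have not treated frequentist corrections that depend on the level, such as those in [1]. Our results are pointwise in $\theta$, and we have not determined the exact order of $\Delta_n$ under a UPMP.

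For highest predictive density regions, equation (4.4) of [13] solves an analogous least squares problem, and it may have a similar interpretation. Our proof does not cover that case, since it uses the smooth dependence of an observation on its residual.

## Appendix: Proofs of Theorems 3.1 and 4.2

After an affine change of parameter we may take $\theta=0$ and $g(0)=I$. Fix a small $\gamma>0$ and a horizon $N\ge n^2$. For $k\ge n$, we write $O_k(b)$ for a quantity bounded by $k^{C\gamma}b$, where $C$ is a numerical constant. Other constants are denoted by $K$. All bounds hold for large $n$, uniformly in $k$, $N$ and the samples considered. Put

$$L_k(t)=\sum_{i\le k}\{l(x_i;t)-l(x_i;0)\},$$

and let $\pi_k$ be the posterior density after $k$ observations.

### A density identity

Draw $X_1,\ldots,X_N$ under $P_0$, and then draw $\eta$ from $\pi_n$. For this proof only, define $U_i=1-F(X_i;\eta)$ for $i\le n$.

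For fixed $\eta$ the map from $x=(x_1,\ldots,x_N)$ to $u=(u_1,\ldots,u_N)$ is triangular and one-to-one. If $\mathsf m_k$ is the marginal density of the first $k$ observations, its Jacobian is $(\mathsf m_N/\mathsf m_n)\prod_{i\le n}f(x_i;\eta)$. Dividing the density $\pi_n(\eta)\prod_{i\le N}f(x_i;0)$ by this, we find that $(\eta,U_1,\ldots,U_N)$ has density

$$(\mathrm A.1)\qquad \frac{\pi(\eta)}{\pi(0)}\,\pi_N(0),$$

where $\pi_N$ is computed from the sample determined by $(\eta,u)$. We shall bound the integral of (A.1) over $\eta$.

### Good samples

Let $A_k=\partial_x\nabla l(x_k;0)\,w(x_k;0)^T$. Applying (2.3) to $\nabla l$ shows that $A_k$ has mean $I$. Define $Q_n=I$ and $Q_k=\{I+(A_k-I)/k\}Q_{k-1}$.

Call $(\eta,x)$ *good* if the following hold for $n\le k\le N$, observations beyond $N$ being ignored.

1. $M(x_i)\le k^\gamma$ for $i\le k+1$.
2. $|k^{-1}\sum_{i\le k}\phi(x_i)-E_0\phi|\le k^{-1/2+\gamma}$ whenever $\phi$ is $M^4$, or a product of at most three of the derivatives listed in (C1), evaluated at $t=0$.
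3. The inequality in (C3) holds for a fixed ball $B\subset B_0$. We choose $B$ so small that $\lambda$ is twice continuously differentiable on it and condition 2 implies $kI/2\le-\nabla^2L_k\le2kI$ there.
4. $|Q_k-I|\le n^{-1/2+\gamma}$.
5. $|\eta|\le n^{-1/2+2\gamma}$.

These hold with probability $1-O(n^{-1})$. For conditions 1–3, use moment inequalities and (C3), and sum over $k$. For condition 4, note that $Q_k$ is a martingale. For each $m\ge2$, Burkholder's inequality gives

$$\big\|\max_k|Q_k-I|\big\|_{L^m}^2\le K\sum_{n<k\le N}k^{-2}\|Q_{k-1}\|_{L^m}^2 .$$

The left side is therefore $O(n^{-1})$, and Markov's inequality applies. Given conditions 1–3, the probability that condition 5 fails is bounded by Lemma A.1 below, which uses only those three conditions.

For a good sample let $\hat\theta_k$ maximise $L_k$ on $B$, and let $J_k=-\nabla^2L_k(\hat\theta_k)$. Then $\hat\theta_k=O_k(k^{-1/2})$ and $J_k/k=I+O_k(k^{-1/2})$.

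**Lemma A.1.** *Let $L$ be a convex combination of the functions $L_k$ for two good samples. Let $\hat t$ maximise $L$ on $B$, put $J=-\nabla^2L(\hat t)$, and let $\mathcal A=\{t:|t-\hat t|\le k^{-1/2+\gamma}\}$. The probability measure proportional to $e^L\pi$ has mass at most $\exp(-k^{2\gamma}/K)$ outside $\mathcal A$. If the derivatives of orders $1$ to $3$ of functions $a,b$ are bounded on $\mathcal A$ by $\bar a,\bar b$, then, conditionally on $\mathcal A$,*

$$Ea=a(\hat t)+O_k(\bar a/k),\qquad \mathrm{cov}(a,b)=\nabla a(\hat t)^TJ^{-1}\nabla b(\hat t)+O_k(\bar a\bar b/k^2).$$

*Proof.* The normalising constant is at least $e^{L(\hat t)}k^{-p/2}/K$, and $L(\hat t)\ge L(0)=0$. The tail bound follows from concavity inside $B$ and condition 3 outside $B$.

On $\mathcal A$, the density of $v=t-\hat t$ is proportional to

$$e^{-v^TJv/2}\{1+P(v)+O_k(k^{-1})\},$$

where $P$ is an odd polynomial of size $O_k(k^{-1/2})$. By symmetry, $Ev=O_k(k^{-1})$, $Evv^T=J^{-1}+O_k(k^{-2})$, and the third moments are $O_k(k^{-2})$. Taylor expansion of $a$ and $b$ completes the proof. □

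Suppose that $|y-x_{k+1}|\le k^{-1/4}$ and $|t|\le k^{-1/4}$. By condition 1, $f(y;t)$ is within a factor two of $f_*=f(x_{k+1};0)$, and $f_*\ge\exp(-k^\gamma)$. The $t$-derivatives of $F$ and $f$ of orders $1$ to $3$ are $O_k(f_*)$. The tail mass in Lemma A.1 is *negligible*, by which we mean smaller than $f_*$ times any power of $k^{-1}$.

It follows that $1-u_{k+1}=F(x_{k+1};\hat\theta_k)+O_k(f_*/k)$, so $x_{k+1}=q(\hat\theta_k,u_{k+1})+O_k(k^{-1})$. For $i\le n$ we have $x_i=q(\eta,u_i)$ exactly. Integrating $\nabla q=w(q;t)$ gives

$$(\mathrm A.2)\qquad\begin{aligned}x_i&=q(0,u_i)+w(x_i;0)^T\eta+O_n(n^{-1}),&&i\le n,\\ x_{k+1}&=q(0,u_{k+1})+w(x_{k+1};0)^T\hat\theta_k+O_k(k^{-1}),&&n\le k<N.\end{aligned}$$

### Samples with the same residuals

Fix a good point $(\eta,x)$. For $\xi\in\Re^N$ write

$$\|\xi\|_k^2=\frac1k\sum_{i\le k}\xi_i^2,\qquad Y_k\xi=J_k^{-1}\sum_{i\le k}\partial_x\nabla l(x_i;\hat\theta_k)\,\xi_i .$$

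Thus $Y_k\xi$ is the derivative of $\hat\theta_k$ in the direction $\xi$.

**Lemma A.2.** *Suppose that $(\eta+z,x+\xi)$ is also good and has the same $u$. Then $\|\xi\|_k=O_k(k^{-1/2})$ and*

$$(\mathrm A.3)\qquad\begin{aligned}\xi_i&=w(x_i;\eta)^Tz+O_n(|z|^2),&&i\le n,\\ \xi_{k+1}&=w(x_{k+1};\hat\theta_k)^TY_k\xi+O_k(k^{-1}\|\xi\|_k+\|\xi\|_k^2),&&n\le k<N.\end{aligned}$$

*Proof.* The bound on $\|\xi\|_k$ follows from (A.2). The first line of (A.3) is Taylor expansion of $q(\cdot,u_i)$.

For the second line, let $L_k+\ell$ be the log-likelihood ratio for $x+\xi$. On $B$, the derivatives of $\ell$ of orders up to $3$ are $O_k(k\|\xi\|_k)$. Let $\mathcal I$ be the interval of length $k^{-1/4}$ centred at $q(0,u_{k+1})$. For all $t\in\Omega$ and $y\in\mathcal I$,

$$|\ell(t)|\le W_k(t)\,O_k(k\|\xi\|_k),\qquad f(y;t)\le W_k(t),$$

with $W_k$ computed from either sample. The second bound holds because, on an interval of length two, $\sup f\le\frac12\int f+\int|\partial_yl|f$.

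For $y\in\mathcal I$ and $0\le s\le1$ set

$$\Psi(y,s)=\int\{F(y;t)-1+u_{k+1}\}\,e^{L_k(t)+s\ell(t)}\pi(t)\,dt .$$

The two bounds and condition 3 justify differentiation under the integral. Together with Lemma A.1, they also show that, after normalisation, the complement of $\mathcal A$ contributes a negligible amount to $\Psi$ and $\partial_y\Psi$, and a negligible multiple of $\|\xi\|_k$ to $\partial_s\Psi$.

By Lemma A.1, the increasing function $\Psi(\cdot,s)$ changes sign on $\mathcal I$. Its root $y(s)$ runs from $x_{k+1}$ to $x_{k+1}+\xi_{k+1}$. At the root, the normalised $\partial_s\Psi$ is the covariance of $F(y;\cdot)$ and $\ell$. Implicit differentiation and Lemma A.1 therefore give

$$\frac{dy}{ds}=w(y;\hat t)^TJ^{-1}\nabla\ell(\hat t)+O_k(k^{-1}\|\xi\|_k),$$

where $\hat t$ and $J$ refer to $L_k+s\ell$. Also $d\hat t/ds=J^{-1}\nabla\ell(\hat t)$. Hence $y$, $\hat t$ and $J/k$ vary by $O_k(\|\xi\|_k)$ over $0\le s\le1$, and the leading term above varies by $O_k(\|\xi\|_k^2)$. At $s=0$ we have $J^{-1}\nabla\ell(\hat t)=Y_k\xi+O_k(\|\xi\|_k^2)$. Integration over $s$ proves (A.3). □

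The next lemma shows that errors in this recursion do not grow with the horizon.

**Lemma A.3.** *At a good point, suppose that vectors $z$, $\xi$ and $\rho$ satisfy*

$$(\mathrm A.4)\qquad\begin{aligned}\xi_i&=w(x_i;\eta)^Tz+\rho_i,&&i\le n,\\ \xi_{k+1}&=w(x_{k+1};\hat\theta_k)^TY_k\xi+O_k(k^{-1/2}\|\xi\|_k)+\rho_{k+1},&&n\le k<N.\end{aligned}$$

*Put $R=\max_i|\rho_i|+\sum_{n<k\le N}k^{-1+\gamma}|\rho_k|$. Then, for $n\le k\le N$,*

$$\|\xi\|_k\le K(|z|+R),\qquad |Y_k\xi-z|\le KR+O_n(n^{-1/2}|z|).$$

*Proof.* Let $S=|z|+\max_k\|\xi\|_k$ and $a_k=k^{-1}\sum_{i\le k}\partial_x\nabla l(x_i;0)\xi_i$. Conditions 1, 2 and 5 give

$$Y_k\xi=a_k+O_k(k^{-1/2}S),\qquad |a_n-z|\le KR+O_n(n^{-1/2}S).$$

For $k>n$, (A.4) gives

$$a_k=\{I+(A_k-I)/k\}a_{k-1}+O_k(k^{-3/2}S)+O(k^{-1+\gamma}|\rho_k|).$$

Multiply by $Q_k^{-1}$, sum, and use condition 4. We obtain $|Y_k\xi-z|\le KR+O_n(n^{-1/2}S)$.

Substitution in (A.4) now yields $|\xi_i|\le KM(x_i)\{|z|+R+O_n(n^{-1/2}S)\}$. The averages of $M^2$ are bounded, so $S\le K(|z|+R)+O_n(n^{-1/2}S)$. For large $n$ the last term can be absorbed on the left, and both assertions follow. □

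Let $\dot x(z)$ solve (A.4) with no error terms, and define matrices $D_k$ by $D_kz=Y_k\dot x(z)$. Then $D_k$ depends only on $(\eta,x_1,\ldots,x_k)$, and Lemma A.3 gives $D_k=I+O_n(n^{-1/2})$.

Put $Z(x)=\nabla L_N(0)/N$. We claim that two good points as in Lemma A.2 satisfy

$$(\mathrm A.5)\qquad Z(x+\xi)-Z(x)=D_Nz+O_n(|z|/n).$$

First, (A.3) has the form (A.4) with $\rho_i=O_n(n^{-1/2}|z|)$ for $i\le n$ and $\rho_i=0$ otherwise. Lemma A.3 gives $\|\xi\|_k\le K|z|$ and $|z|\le2|Y_N\xi|=O_N(N^{-1/2})$.

Next, $\xi-\dot x(z)$ satisfies (A.4) with initial vector zero and with $\rho$ equal to the remainders in (A.3). By the bounds just obtained and $N\ge n^2$,

$$R=\{O_n(n^{-1})+O_N(N^{-1/2})\}|z|=O_n(|z|/n).$$

Hence $Y_N\xi=D_Nz+O_n(|z|/n)$. Finally, Taylor expansion shows that the left side of (A.5) is $Y_N\xi+O_N(N^{-1/2}\|\xi\|_N)$. This proves the claim.

### The change in volume

Write $\omega_i=1/\max(i,n)$, and let $\nabla V$ be the Jacobian matrix of $V$ in the parameter.

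**Lemma A.4.** *On a set $G$ of good points of probability $1-O(n^{-1})$,*

$$\eta=-\sum_{i\le N}\omega_iV(0,u_i)+O_n(n^{-1}),\qquad D_N=I+\sum_{i\le N}\omega_i\nabla V(0,u_i)+O_n(n^{-1}).$$

*Proof.* Let $\phi$ be a component of $\nabla l$ or of $\mathcal D_r\nabla l$. Then $E_t\phi=0$ for all $t$ near zero, and so $E_0\mathcal D_j\phi=0$ by (2.3). By (A.2),

$$\phi(x_{k+1};\hat\theta_k)=\phi(q(0,u_{k+1});0)+\hat\theta_{kj}\,\mathcal D_j\phi(x_{k+1};0)+O_k(k^{-1}).$$

The corresponding expansion for $i\le n$, with condition 2, gives

$$(\mathrm A.6)\qquad \frac1n\sum_{i\le n}\phi(x_i;\eta)=\frac1n\sum_{i\le n}\phi(q(0,u_i);0)+O_n(n^{-1}).$$

Suppose next that $H_k$ is a function of $(\eta,x_1,\ldots,x_k)$ and that $H_k=H+O_n(n^{-1/2})$ at good points, with $H$ constant. At good points outside a set of probability $O(n^{-1})$,

$$(\mathrm A.7)\qquad \sum_{k=n}^{N-1}\frac{H_k}k\,\phi(x_{k+1};\hat\theta_k)=H\sum_{k=n+1}^N\frac1k\,\phi(q(0,u_k);0)+O_n(n^{-1}).$$

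Indeed, up to $O_n(n^{-1})$ the difference is

$$\sum_kk^{-1}\big\{(H_k-H)\,\phi(x_{k+1};0)+H\hat\theta_{kj}\,\mathcal D_j\phi(x_{k+1};0)\big\}.$$

Replace $H_k-H$ and $\hat\theta_k$ by zero whenever they are undefined or exceed their $O_n(n^{-1/2})$ bounds. This changes nothing at good points. The sum is then a martingale, and Burkholder's and Markov's inequalities give (A.7). We use (A.7) only finitely many times.

Taylor expansion of the likelihood equations gives

$$\hat\theta_n-\eta=n^{-1}\nabla L_n(\eta)+O_n(n^{-1}),\qquad \hat\theta_{k+1}-\hat\theta_k=J_k^{-1}\nabla l(x_{k+1};\hat\theta_k)+O_k(k^{-2}).$$

Add these, apply (A.6) and (A.7), and note that $\hat\theta_N=O_n(n^{-1})$. This proves the formula for $\eta$.

For $D_N$, fix a coordinate vector $z$ and write $\dot x=\dot x(z)$ and $d_k=D_kz$. The function

$$b_k(t)=\sum_{i\le k}\{\partial_x\nabla l(x_i;t)\,\dot x_i+\nabla^2l(x_i;t)\,d_k\}$$

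vanishes at $\hat\theta_k$, by the definition of $d_k$. Since $\dot x_{k+1}=w(x_{k+1};\hat\theta_k)^Td_k$, the definition of $d_{k+1}$ gives

$$J_{k+1}(d_{k+1}-d_k)=b_k(\hat\theta_{k+1})+d_{kr}\,\mathcal D_r\nabla l(x_{k+1};\hat\theta_k)+O_k(k^{-1}).$$

Expanding $b_k$ about $\hat\theta_k$ and using $J_{k+1}=J_k+O_k(1)$, we obtain

$$d_{k+1}-d_k=J_k^{-1}\big\{d_{kr}\,\mathcal D_r\nabla l+\nabla b_k(\hat\theta_k)J_k^{-1}\nabla l\big\}+O_k(k^{-2}),$$

with the derivatives of $l$ evaluated at $(x_{k+1};\hat\theta_k)$.

Now $d_k=z+O_n(n^{-1/2})$ and $\dot x_i=w(x_i;0)^Tz+M(x_i)O_n(n^{-1/2})$. Hence condition 2 and (2.3) give

$$k^{-1}\nabla b_k(\hat\theta_k)=z_rE_0\mathcal D_r\nabla^2l+O_n(n^{-1/2})=-z_r\partial_rg(0)+O_n(n^{-1/2}).$$

At $t=0$ we have $\partial_rV=\mathcal D_r\nabla l-(\partial_rg)\nabla l$. So (A.7) yields

$$d_N-d_n=\sum_{n<k\le N}k^{-1}z_r\partial_rV(0,u_k)+O_n(n^{-1}).$$

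For the initial term, expand the derivatives of $l$ in the definition of $d_n$ about $\eta$. The same calculation gives

$$J_n(d_n-z)=\sum_{i\le n}z_r\mathcal D_r\nabla l(x_i;\eta)-n\,z_r\partial_rg(0)(\hat\theta_n-\eta)+O_n(1).$$

By (A.6), $d_n-z=n^{-1}\sum_{i\le n}z_r\partial_rV(0,u_i)+O_n(n^{-1})$. This completes the proof. □

### Completion of the proofs

*Proof of Theorem 3.1.* Let $p(u)$ be the density of $(U_1,\ldots,U_N)$. Let $G_u$ be the set of $\eta$ for which $(\eta,u)$ corresponds to a point of $G$, and let $p_G(u)$ be the integral of (A.1) over $G_u$. Then $p_G\le p$ and $\int p_G=1-O(n^{-1})$.

Fix $u$ with $G_u$ non-empty, and put

$$\bar D=I+\sum_{i\le N}\omega_i\nabla V(0,u_i),\qquad T=\sum_{i\le N}\omega_i\,e(0,u_i).$$

Neither depends on $\eta$. On $G_u$, both $\eta$ and $\bar D-I$ are $O_n(n^{-1/2})$. Lemma A.4 and (3.1) therefore give

$$(\mathrm A.8)\qquad \frac{\pi(\eta)}{\pi(0)\det\bar D}=1-T+O_n(n^{-1}).$$

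Let $\varphi_N$ be the normal density with mean zero and covariance $I/N$. Since $L_N(\hat\theta_N)=N|Z|^2/2+O_N(N^{-1/2})$, the expansion in the proof of Lemma A.1 gives $\pi_N(0)=\varphi_N(Z)\{1+O_n(n^{-1})\}$.

By (A.5) and Lemma A.4, the map $\eta\mapsto\bar D^{-1}Z$ is one-to-one on $G_u$, and its inverse has Lipschitz constant at most $1+O_n(n^{-1})$. A Lipschitz map on a subset of $\Re^p$ increases Lebesgue measure by at most the $p$th power of its constant. Hence

$$\int_{G_u}\varphi_N(Z)\,d\eta\le\frac{1+O_n(n^{-1})}{\det\bar D}.$$

With (A.1) and (A.8), this shows that

$$p_G(u)\le(1-T)^++n^{-1+C\gamma}$$

for some $C$. The bound is trivial when $G_u$ is empty.

Now $\int T\,du=0$ and $\int(T-1)^+du\le\int T^2du=O(n^{-1})$, so the right side has integral $1+O_n(n^{-1})$. Both it and $p$ dominate $p_G$, whose integral is $1-O(n^{-1})$. It follows that

$$\int|p-(1-T)|\,du=O_n(n^{-1}).$$

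Integrating out $u_1,\ldots,u_n$ gives (3.2) for events determined by $U_{n+1},\ldots,U_N$, with a bound that is free of $N$. The series in (3.2) converges in $L^2(\Lambda)$, so the bound extends from cylinder sets to all Borel sets. Since $\gamma$ is arbitrarily small, the theorem follows. □

*Proof of Theorem 4.2.* The fixed prior $\pi^*=\pi\exp\{\chi(\cdot,\theta)\}$ satisfies (C2) and (C3). It also satisfies (2.2) at $\theta$, so its value of $\tau(\theta)$ is $\tau_0(\theta)$. We repeat the preceding proof with $\pi^*$ in place of $\pi$, except that the residuals after time $n$ are computed from (4.4). We add to the definition of a good point that the maximum likelihood estimates lie in $B$ for $n\le k\le N$.

The prior used at stage $k$ is $\pi^*e^{\zeta_k}$, where $\zeta_k=\chi(\cdot,\hat\theta_k)-\chi(\cdot,\theta)$. The functions $c_r$ are Lipschitz near $\theta$, by (2.3) and (4.2). So $\zeta_k$ and its first three derivatives are $O_k(k^{-1/2})$, uniformly in $t$. Lemma A.1 and (A.2) continue to hold, and only two steps change.

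First, in Lemma A.2 we interpolate $\zeta_k$ along with $L_k$. The two estimates differ by $O_k(\|\xi\|_k)$, and hence so do the two versions of $\zeta_k$ and their derivatives. By Lemma A.1, this adds $O_k(k^{-1}\|\xi\|_k)$ to $dy/ds$. Thus (A.3) is unchanged.

Second, (A.1) is divided by $\prod_{k=n}^{N-1}r_k$, where $r_k$ is the ratio at $x_{k+1}$ of the local predictive density to that under $\pi^*$. With moments taken under the $\pi^*$-posterior, Lemma A.1 gives

$$r_k=1+\frac{\mathrm{cov}\{f(x_{k+1};\cdot),e^{\zeta_k}\}}{Ef(x_{k+1};\cdot)\;Ee^{\zeta_k}}=1+\nabla\zeta_k(\hat\theta_k)^TJ_k^{-1}\nabla l(x_{k+1};\hat\theta_k)+O_k(k^{-2}).$$

Take logarithms and apply (A.7) with $H=0$. After removing from $G$ a further set of probability $O(n^{-1})$, the product is $1+O_n(n^{-1})$.

Hence (3.2) holds with $e$ computed from $\pi^*$, and the result follows as in Theorem 3.2. □
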